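# A Short Convergence Proof for Partially Adaptive Gradient Methods in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Padam interpolates between stochastic gradient descent (SGD) with momentum and Amsgrad, and it provably finds approximate stationary points in stochastic nonconvex optimization. The usual proofs of such guarantees handle momentum by comparing gradients at different points. We show that no such comparison is needed. Expanding the objective at the current iterate, once toward the next iterate and once toward the previous one, gives a descent inequality for $f(x_{t+1})-\beta_1f(x_t)$. Summing it proves the convergence theorem of Chen et al. [2020], with the original constants and over the whole parameter range, in about a page. The same argument removes the condition linking the two averaging parameters and improves the rate for sparse gradients when the partially adaptive parameter is below $1/4$.

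## 1 Introduction

Adaptive gradient methods such as Adam [Kingma and Ba, 2015] and Amsgrad [Reddi et al., 2018] combine momentum with a separate learning rate for each coordinate. Padam [Chen et al., 2020] controls the amount of adaptation through an exponent $p\in[0,1/2]$. Its convergence theorem bounds the expected squared gradient norm for smooth nonconvex objectives, and the bound improves when the cumulative stochastic gradients grow slowly.

The main obstacle in the proof is that a momentum step need not be a descent direction, even in expectation. Chen et al. [2020] therefore follow the objective along the auxiliary points $z_t=x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$. Three of their five lemmas control this sequence and the mismatch between $\nabla f(z_t)$ and $\nabla f(x_t)$. Another unrolls both moving averages to bound the step lengths. The simplest earlier approach we know is that of Alacaoglu et al. [2020] for Amsgrad. It avoids $z_t$, but its decomposition leaves four terms to estimate, one of which compares gradients at consecutive iterates. This leads us to ask:

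*Can the full guarantee for Padam be proved like the one for SGD, by summing one descent inequality that involves the true gradient at a single point?*

We show that it can. The idea is to extrapolate the function values instead of the iterates. Our contributions are the following.

- We give a self-contained proof of the main theorem of Chen et al. [2020]. It uses no auxiliary iterates, no gradient differences and no unrolling of the moving averages.

- The proof needs less than that theorem assumes. It covers all $\beta_1,\beta_2\in[0,1)$ and uses only the upper half of the smoothness inequality.

- If the cumulative stochastic gradients grow at most like $T^s$, the proof gives the rate
$$O\bigg(\frac{d^{1/2}}{T^{(1+r)/2}}+\frac dT\bigg),\qquad r=(1-2p)(1-2s).\tag{1}$$
For $p<1/4$ and $s<1/2$, the exponent $(1+r)/2$ exceeds the original exponent $3/4-s/2$.

### 1.1 Additional Related Work

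Several of our ingredients come from earlier work. For the heavy-ball method, Ghadimi et al. [2015] used convexity to replace $\langle\nabla f(x_t),x_t-x_{t-1}\rangle$ by a difference of function values, which then telescopes. Our backward expansion is the nonconvex counterpart of that step. Delaying the learning rate by one iteration and paying for the delay with a telescoping $\ell_1$ norm is taken from Zhou et al. [2018] and Chen et al. [2020]. Xu et al. [2020, Lemma 4] bounded the steps of Amsgrad with no relation between $\beta_1$ and $\beta_2$, and our Lemma A.1 is a recursive form of their estimate for general $p$. What we add is the potential of Section 3 and the resulting short proof.

The sequence $z_t$ also appears in Ghadimi et al. [2015], Yang et al. [2016] and Chen et al. [2019]. Défossez et al. [2022] gave a simple analysis of Adam and Adagrad. It concerns algorithms without the maximum step and, when momentum is present, an output rule that down-weights the last iterates.

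Section 2 recalls the algorithm, Section 3 introduces the potential, Section 4 states the results, and Section 5 concludes. The appendices contain the complete proofs, which rely on none of the works cited above.

**Notation:** Products, powers, absolute values, maxima and inequalities of vectors are taken coordinatewise. The $i$-th coordinate of $g_t$ is $g_{t,i}$, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. We use $0^0=1$, and $0^{-p}=\infty$ for $p>0$.

## 2 Review of Adaptive Gradient Methods

The goal is to minimize a differentiable function $f(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$. We are given independent samples $\xi_1,\xi_2,\dots$ of $\xi$, and the stochastic gradients are unbiased: $\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$. As in the theorem of Chen et al. [2020], the base learning rate is constant.

> **Algorithm 1: Padam** [Chen et al., 2020]
>
> **Input:** $x_1\in\mathbb R^d$, $T\ge2$, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $p\in[0,1/2]$.
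>
> Starting from $m_0=v_0=\hat v_0=0$, compute for $t=1,\dots,T$:
> $$\begin{aligned}g_t&=\nabla f(x_t;\xi_t),\\ m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\ v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\ \hat v_t&=\max(\hat v_{t-1},v_t),\\ x_{t+1}&=x_t-\alpha\hat v_t^{-p}m_t.\end{aligned}$$
> **Output:** $x_{\rm out}$, drawn uniformly from $x_2,\dots,x_T$.

The endpoints $p=0$ and $p=1/2$ give SGD with momentum and Amsgrad, respectively. We write
$$\eta_t=\alpha\hat v_t^{-p},\qquad u_t=\eta_tm_t=x_t-x_{t+1}$$
for the effective learning rate and the step.

## 3 The Proposed Potential Function

Write $\eta_t=\eta_{t-1}-(\eta_{t-1}-\eta_t)$ and apply the recursion for $m_t$. For $t\ge2$, this gives
$$u_t-\beta_1u_{t-1}=(1-\beta_1)\eta_{t-1}g_t-(\eta_{t-1}-\eta_t)m_t.\tag{2}$$
The first term on the right is an SGD step whose learning rate is fixed before $g_t$ is drawn. The second is controlled by a telescoping sum, because $\eta_t$ is nonincreasing.

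We therefore want a quantity whose increment is, to first order, $-\langle\nabla f(x_t),u_t-\beta_1u_{t-1}\rangle$. Since $x_{t+1}=x_t-u_t$ and $x_{t-1}=x_t+u_{t-1}$, the combination $f(x_{t+1})-\beta_1f(x_t)$ has this property. With $G$ an $\ell_\infty$ bound on the stochastic gradients, we define
$$\Phi_t=f(x_{t+1})-\beta_1f(x_t)+G^2\|\eta_t\|_1.\tag{3}$$
The last summand pays for the second term of (2).

For comparison, the decomposition of Alacaoglu et al. [2020, Lemma 1], written for $A_t=\eta_t\nabla f(x_t)$, is
$$\langle A_t,g_t\rangle=\langle A_{t-1},m_{t-1}\rangle+\frac{\langle A_t,m_t\rangle-\langle A_{t-1},m_{t-1}\rangle}{1-\beta_1}+\frac{\beta_1\langle A_{t-1}-A_t,m_{t-1}\rangle}{1-\beta_1}.$$
On that route, the left side needs a correction for the dependence of $\eta_t$ on $g_t$. The first term on the right needs the descent inequality, and the second leaves a boundary term. The third must be split into a change of gradient and a second change of learning rate. With (2) and (3), the change of gradient never appears and the change of learning rate is estimated once.

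## 4 Convergence Analysis of Padam

We work under the assumptions of Chen et al. [2020], who write $G_\infty$ for our $G$.

**Assumption 4.1 (Bounded Gradient).** For all $x$ and $\xi$, $\|\nabla f(x;\xi)\|_\infty\le G$.

**Assumption 4.2 (Upper $L$-smooth).** For all $x,y\in\mathbb R^d$,
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|_2^2.$$

The original smoothness assumption bounds the absolute value of the left side, so it implies Assumption 4.2. Let $\Delta f=f(x_1)-\inf_xf(x)$. We first state the bound that the potential gives directly.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2\le\frac{2G^{2p}}{T}\bigg[\frac{\Delta f}{\alpha}+\frac{2G^2\,\mathbb E\|\hat v_1^{-p}\|_1}{1-\beta_1}+\frac{L\alpha\,\mathbb E S}{(1-\beta_1)(1-\beta_2)^{2p}}\bigg],\tag{4}$$
*where $S=\sum_{t=1}^T\sum_{i=1}^d|g_{t,i}|^{2-4p}$.*

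Inserting the growth condition gives the original theorem.

**Corollary 4.4 (Main theorem of Chen et al. [2020]).** *Suppose in addition that $\beta_1<\beta_2^{2p}$ and that, for some $s\in[0,1/2]$, almost surely $\|g_{1:T,i}\|_2\le GT^s$ for all $i$. Then for every $q\in[\max\{0,4p-1\},1]$,*
$$\mathbb E\|\nabla f(x_{\rm out})\|_2^2\le\frac{M_1}{T\alpha}+\frac{M_2d}{T}+\frac{M_3\alpha dG^{1-q}}{T^{(1-q)(1/2-s)}},\tag{5}$$
*where*
$$M_1=2G^{2p}\Delta f,\qquad M_2=\frac{4G^{2+2p}\,\mathbb E\|\hat v_1^{-p}\|_1}{d(1-\beta_1)}+4G^2,$$
$$M_3=\frac{4LG^{1+q-2p}}{(1-\beta_2)^{2p}}+\frac{8LG^{1+q-2p}(1-\beta_1)}{(1-\beta_2)^{2p}(1-\beta_1/\beta_2^{2p})}\bigg(\frac{\beta_1}{1-\beta_1}\bigg)^2.$$

**Remark 4.5.** The condition $\beta_1<\beta_2^{2p}$ is used only to compare our constant with $M_3$. As Appendix A.2 shows, the growth condition alone bounds the third term of (4) by
$$\frac{2LG^{2-2p}}{(1-\beta_1)(1-\beta_2)^{2p}}\cdot\frac{\alpha d}{T^{r}},\qquad r=(1-2p)(1-2s).\tag{6}$$

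**Remark 4.6.** Take $\alpha=(dT^{1-r})^{-1/2}$, and suppose that the growth condition holds and $\mathbb E\|\hat v_1^{-p}\|_1=O(d)$. Then (4) and (6) give the rate (1). For example, at $p=1/8$, the value used for image classification by Chen et al. [2020], the exponent improves from $3/4-s/2$ to $7/8-3s/4$.

## 5 Conclusions and Future Work

The convergence theorem for Padam follows from the identity (2), the potential (3) and a one-step recursion for the squared step. Like the original bound, ours is informative only when $\mathbb E\|\hat v_1^{-p}\|_1$ is finite. We do not know whether an equally short argument can remove this quantity, or can treat Adam, whose effective learning rate is not monotone.

## A Proof of the Main Theory

### A.1 Proof of Theorem 4.3

We may assume that $\Delta f$ and $\mathbb E\|\hat v_1^{-p}\|_1$ are finite, since otherwise there is nothing to prove. The vectors $\nabla f(x)$ and $m_t$ are averages of vectors in $[-G,G]^d$, and $v_t$ is an average of vectors in $[0,G^2]^d$. As $\hat v_t$ is the running maximum of $v_t$, we have
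$$\|\nabla f(x)\|_\infty\le G,\qquad\|m_t\|_\infty\le G,\qquad\eta_1\ge\eta_2\ge\dots\ge\eta_T\ge\alpha G^{-2p}.\tag{7}$$
We need one lemma, proved in Appendix B.

**Lemma A.1.** *Almost surely, $\sum_{t=1}^T\|u_t\|_2^2\le\alpha^2(1-\beta_2)^{-2p}S$.*

Since $S\le dTG^{2-4p}$, the iterates $x_1,\dots,x_{T+1}$ lie in a fixed bounded set. Also, $\|\eta_t\|_1\le\|\eta_1\|_1$ is integrable. All expectations below are therefore finite.

*Proof of Theorem 4.3.*

**Bounding one increment.** For $2\le t\le T$, apply Assumption 4.2 at $x_t$ toward both neighboring iterates:
$$\begin{aligned}f(x_{t+1})-f(x_t)&\le-\langle\nabla f(x_t),u_t\rangle+\tfrac L2\|u_t\|_2^2,\\ f(x_{t-1})-f(x_t)&\le\langle\nabla f(x_t),u_{t-1}\rangle+\tfrac L2\|u_{t-1}\|_2^2.\end{aligned}$$
Add $\beta_1$ times the second inequality to the first, and substitute (2). By (7), the last term of (2) contributes
$$\langle\nabla f(x_t),(\eta_{t-1}-\eta_t)m_t\rangle\le G^2\big(\|\eta_{t-1}\|_1-\|\eta_t\|_1\big).$$
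Moving this bound to the left side gives
$$\Phi_t-\Phi_{t-1}\le-(1-\beta_1)\langle\nabla f(x_t),\eta_{t-1}g_t\rangle+\frac L2\big(\|u_t\|_2^2+\beta_1\|u_{t-1}\|_2^2\big).\tag{8}$$

**Bounding the endpoints.** By the mean value theorem and (7),
$$|f(x_{t+1})-f(x_t)|\le G\|u_t\|_1\le G^2\|\eta_t\|_1.$$
Thus $0\le\Phi_t-(1-\beta_1)f(x_t)\le2G^2\|\eta_t\|_1$ for every $t$, and in particular
$$\Phi_1-\Phi_T\le(1-\beta_1)\Delta f+2\alpha G^2\|\hat v_1^{-p}\|_1.\tag{9}$$

**Summing.** Both $x_t$ and $\eta_{t-1}$ are determined by $\xi_1,\dots,\xi_{t-1}$. Unbiasedness and (7) therefore give
$$\mathbb E\langle\nabla f(x_t),\eta_{t-1}g_t\rangle=\mathbb E\langle\nabla f(x_t),\eta_{t-1}\nabla f(x_t)\rangle\ge\alpha G^{-2p}\,\mathbb E\|\nabla f(x_t)\|_2^2.$$
Sum (8) over $t=2,\dots,T$, take expectations, and apply (9) and Lemma A.1:
$$\frac{(1-\beta_1)\alpha}{G^{2p}}\sum_{t=2}^T\mathbb E\|\nabla f(x_t)\|_2^2\le(1-\beta_1)\Delta f+2\alpha G^2\,\mathbb E\|\hat v_1^{-p}\|_1+\frac{L\alpha^2\,\mathbb ES}{(1-\beta_2)^{2p}}.$$
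The sum on the left equals $(T-1)\,\mathbb E\|\nabla f(x_{\rm out})\|_2^2$, and $T-1\ge T/2$. This proves (4). ∎

### A.2 Proof of Corollary 4.4

The first term of (4) equals $M_1/(T\alpha)$, and the second is at most $M_2d/T$. For the third, concavity of $a\mapsto a^{1-2p}$ and the growth condition give
$$\frac S{dT}\le\bigg(\frac1{dT}\sum_{t,i}g_{t,i}^2\bigg)^{1-2p}\le\big(G^2T^{2s-1}\big)^{1-2p}=\frac{G^{2-4p}}{T^r}.$$
So the third term is at most (6).

It remains to compare (6) with the last term of (5). Since $q\ge4p-1$, we have $r\ge(1-q)(1/2-s)$. Put $c=\beta_1/(1-\beta_1)$. Since $0<1-\beta_1/\beta_2^{2p}\le1-\beta_1$ and $4+8c^2\ge2+2c=2/(1-\beta_1)$, we also have
$$M_3G^{1-q}\ge\frac{(4+8c^2)LG^{2-2p}}{(1-\beta_2)^{2p}}\ge\frac{2LG^{2-2p}}{(1-\beta_1)(1-\beta_2)^{2p}}.$$
This proves (5). ∎

## B Proof of the Technical Lemma

*Proof of Lemma A.1.* Set $u_0=0$. For $t\ge1$, coordinatewise,
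$$u_t^2\le\beta_1\eta_t^2m_{t-1}^2+(1-\beta_1)\eta_t^2g_t^2\le\beta_1u_{t-1}^2+(1-\beta_1)\frac{\alpha^2|g_t|^{2-4p}}{(1-\beta_2)^{2p}}.$$
The first inequality is convexity of the square. The second uses $\eta_t\le\eta_{t-1}$ (or $m_0=0$ when $t=1$) and $\hat v_t\ge(1-\beta_2)g_t^2$. Summing over coordinates and over $t$ gives
$$\sum_{t=1}^T\|u_t\|_2^2\le\beta_1\sum_{t=1}^T\|u_t\|_2^2+(1-\beta_1)\frac{\alpha^2S}{(1-\beta_2)^{2p}}.$$
Subtracting the first term on the right and dividing by $1-\beta_1$ proves the lemma. ∎
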